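# The Rate of Convergence of Direct Defect Minimization with Monotone Correction Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Vorontsov's process, each step chooses a new algorithmic operator and a monotone correction operation that jointly minimize the number of defective pairs. We study its rate of convergence when some convex combination of the operators separates the ordered classes with a gap $\gamma$. For two classes and $q$ precedents, the process reaches a correct algorithm in $O(\gamma^{-3}\ln q)$ steps, and this order is exact in the worst case. For three classes, the worst-case number of steps needed to reduce the defect to $\varepsilon q^2$ grows as $1/\varepsilon$, up to a logarithmic factor, for fixed small $\gamma$. For four classes, it is at least $\exp(c/\sqrt\gamma)$ for small $\gamma$, even when $\varepsilon=1/32$. For two classes, counting ties with weight one half makes each step multiply the functional by at most $\sqrt{1-\gamma^2}$.

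## 1. INTRODUCTION

Consider precedents $(x_k,y_k)$, $k=1,\dots,q$, whose answers $y_k$ belong to a linearly ordered set. Precedents with the same answer form a *class*. For a real function $f$, write $f_k=f(x_k)$. Following Vorontsov [1], call a pair $(j,k)$ *defective* if $y_j<y_k$ and $f_j\ge f_k$. Let $Q(f)$ be the number of defective pairs. If $Q(f)=0$, a monotone decision rule turns $f$ into a correct algorithm.

Fix a *model* $\mathfrak M$, that is, a set of functions with values in $[0,1]$, called *operators*. The process proposed in [1] is

$$B_1\in\arg\min_{B\in\mathfrak M}Q(B),\qquad (B_p,F_p)\in\arg\min_{B\in\mathfrak M,\;F}Q\bigl(F(B_1,\dots,B_{p-1},B)\bigr),\tag{1.1}$$

where $F:\mathbb R^p\to\mathbb R$ is nondecreasing in each argument. A *run* is any sequence of such minimizers, and $Q_p$ denotes the minimum at step $p$.

Two questions were raised in [1]: when does $Q_p$ decrease, and how many operators are needed to reach zero? The bound obtained there is $Q_1+1=O(q^2)$ steps, for a variant that chooses the operator through an auxiliary problem. We study (1.1) itself under the following condition.

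**Definition 1.** The model has *edge* $\gamma\in(0,1]$ if some convex combination $H$ of its operators satisfies $H_k-H_j\ge\gamma$ whenever $y_j<y_k$.

For finite models, the minimax theorem identifies this with the weak learning condition used in ranking [3]. Earlier work obtains convergence rates in three main ways.

1. *Replacing the functional.* AdaBoost [2] and RankBoost [3] minimize a convex majorant of the loss and need $O(\gamma^{-2}\ln q)$ steps. The analyses of decision trees [4] and branching programs [5] use strictly concave impurity functions, because the number of errors need not decrease in one step.

2. *Separating pairs.* The method of [6] chooses each operator to separate pairs that no earlier operator has separated. It needs $O(\gamma^{-1}\ln q)$ steps and fits an arbitrary aggregation rule at the end.

3. *Assuming a rich model.* TreeRank [7] optimizes a pair functional by recursive splitting. Its analysis requires the available splits to capture the level sets of the regression function.

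These results do not apply to (1.1), which greedily minimizes the discontinuous functional $Q$ itself. To our knowledge, no rate in terms of the edge was known for this process.

Let $N_K(\gamma,\varepsilon)$ be the supremum of the first $p$ with $Q_p\le\varepsilon q^2$, over all problems with at most $K$ classes, all models with edge $\gamma$, and all runs. Throughout, $c,C,\gamma_0$ denote positive absolute constants. For $\gamma\le\gamma_0$ and $0<\varepsilon\le1/32$, we prove

$$c\,\gamma^{-3}\ln(1/\varepsilon)\le N_2(\gamma,\varepsilon)\le C\gamma^{-3}\ln(1/\varepsilon),\tag{1.2}$$

$$c\,(\gamma^{-3}+\varepsilon^{-1})\le N_3(\gamma,\varepsilon)\le C\gamma^{-3}\varepsilon^{-1}\ln(1/\varepsilon),\tag{1.3}$$

$$N_K(\gamma,\varepsilon)\ge\exp(c/\sqrt\gamma),\qquad K\ge4.\tag{1.4}$$

Thus, for two classes, direct minimization converges geometrically without a surrogate loss. The worst-case number of steps is polynomial in $1/\gamma$ and $1/\varepsilon$ exactly when $K\le3$. Section 6 shows that, for two classes, a different treatment of ties improves $\gamma^{-3}$ to $\gamma^{-2}$.

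## 2. ONE STEP OF THE PROCESS

Let $f$ be the current composition. Number the precedents so that $f_k$ is nondecreasing and, among equal values of $f$, the answers are nonincreasing. Then $Q(f)$ is the number of *inversions*, that is, pairs $j<k$ with $y_j>y_k$. Let $h$ be a function with values $0$ and $1$.

**Definition 2.** A set $R$ of pairs $j<k$ with $h_j=1$, $h_k=0$ is *admissible* if, together with $(j,k)$, it contains all such pairs $(j',k')$ with $j\le j'<k'\le k$. Its *gain* is

$$\Gamma(R)=\sum_{(j,k)\in R}\operatorname{sign}(y_j-y_k).$$

Reversing the pairs of an admissible set gives a new linear order. It merges the subsequences $\{h=0\}$ and $\{h=1\}$, with the second moving only upward. The number of inversions falls by $\Gamma(R)$. Unions of admissible sets are admissible.

**Lemma 1.** *For every admissible $R$, there is a monotone $G$ with $Q(G(f,h))\le Q(f)-\Gamma(R)$.*

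**Proof.** Add to $R$ all pairs $j<k$ with $f_j=f_k$, $h_j=1$, $h_k=0$. This preserves admissibility and does not decrease the gain. In the new order, $j$ precedes $k$ whenever $(f_j,h_j)\le(f_k,h_k)$ and these vectors differ.

It remains to bring together the precedents with equal vectors. Let $k_1,\dots,k_s$ be such a group, listed in order. Its answers are nonincreasing. Move the whole group to the position of a uniformly random member.

For an outside precedent $l$, let $\varphi(i)$ be its number of inversions with the group when exactly $i$ members precede it. The increments $\varphi(i)-\varphi(i-1)=\operatorname{sign}(y_{k_i}-y_l)$ are nonincreasing, so $\varphi$ is concave. The expected number of these inversions after the move is

$$(1-i/s)\varphi(0)+(i/s)\varphi(s)\le\varphi(i).$$

Hence some choice of the position does not increase the total number of inversions.

Treat all groups in turn and number them in the resulting order. The group number is a monotone function of $(f,h)$ on the precedents. It extends monotonically to $\mathbb R^2$, as in [1, Lemma 1], and its defective pairs correspond exactly to the inversions. ∎

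If $h=\mathbf 1[B>\theta]$ with $B\in\mathfrak M$, then $G(f,h)$ is a candidate in (1.1). Therefore

$$Q_{p+1}\le Q_p-\Gamma(R).\tag{2.1}$$

In particular, a positive $Q_p$ strictly decreases if every pair with different answers is ordered correctly by some operator: take $R$ to consist of one adjacent inversion.

Given a convex combination $H$, draw $B$ according to its coefficients and $\theta$ uniformly from $[0,1]$. The resulting random function $h$ satisfies

$$\mathbb E h_k=H_k.\tag{2.2}$$

The next lemma converts an improvement in one weighted classification problem into a gain. Its exchange argument is related to Sidney's decomposition in scheduling [8]. We write $e(S)=\sum_{k\in S}e_k$ and $a_+=\max(a,0)$.

**Lemma 2.** *Let $W$ be an interval of indices and $\kappa>0$. Suppose that numbers $e_k,w_k$ satisfy*

$$|e_k|\le w_k,\qquad \operatorname{sign}(y_j-y_k)=\kappa(e_jw_k-e_kw_j),\qquad j,k\in W,$$

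*and that $e$ is nonnegative on every initial segment of $W$. Put $\Delta=\sum_{k\in W}h_ke_k-e(W)$. Then some admissible $R\subseteq W^2$ has $\Gamma(R)\ge\kappa\Delta_+^2$.*

**Proof.** We may assume $\Delta>0$. Call $S\subseteq W$ an *upper set* if $j\in S$, $k\in W$, $j\le k$ and $h_j\le h_k$ imply $k\in S$. Choose an upper set $S$ maximizing $e(S)$. Then

$$R=\{(j,k):j<k,\ j\in S,\ k\in W\setminus S\}$$

is admissible. For the final segment $T_t=\{k\in W:k>t\}$, put

$$U(t)=e(S\setminus T_t),\qquad V(t)=-e(T_t\setminus S).$$

Both $S\cap T_t$ and $S\cup T_t$ are upper sets, so $U,V\ge0$. The set $\{k\in W:h_k=1\}$ is also an upper set, and $e(T_t)\le e(W)$. Hence

$$U(t)+V(t)=e(S)-e(T_t)\ge\Delta.$$

Join the successive points $(U(t),V(t))$ by segments. The resulting path starts on the axis $U=0$, ends on the axis $V=0$, and stays in the region $U,V\ge0$, $U+V\ge\Delta$. An index $k\in S$ changes only $U$, and an index $k\notin S$ changes only $V$. In both cases the change has absolute value at most $w_k$. Thus

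$$\frac{\Gamma(R)}\kappa=\sum_{k\in W\setminus S}w_kU(k)+\sum_{j\in S}w_jV(j)\ge\int U\,|dV|+\int V\,|dU|.$$

The path crosses each level $V=v\in(0,\Delta)$ at a point with $U\ge\Delta-v$. So the first integral is at least $\Delta^2/2$. By symmetry, so is the second. ∎

## 3. CONVERGENCE FOR TWO AND THREE CLASSES

A sequence of real answers with positive weights splits into consecutive *blocks* with two properties. The weighted means of the blocks increase, and every initial segment of a block has mean at least that of the block. The blocks are the linear pieces of the greatest convex minorant of the cumulative sums [9]. We apply Lemma 2 to groups of blocks with close means. A similar grouping is used in [5].

**Theorem 1.** *Suppose there are two classes. Let $H$ be a convex combination of operators, let $0<\gamma\le1$, and let $Z$ be the number of pairs with $y_j<y_k$ and $H_k-H_j<\gamma$. Then every run satisfies*

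$$Q_{p+1}\le(1-\gamma^3/72)\,Q_p+\gamma Z.$$

*In particular, if the model has edge $\gamma$, then $Q_p\le\frac14q^2e^{-\gamma^3(p-1)/72}$, and $Q_p=0$ for $p\ge1+144\gamma^{-3}\ln q$.*

**Proof.** Let the answers be $0$ (negative) and $1$ (positive), and form blocks with unit weights. A block with mean $0$ comes first, and a block with mean $1$ comes last. Neither takes part in an inversion.

Put $\beta=1+\gamma/2$. For $i\in\mathbb Z$, let $W_i$ be the union of the blocks whose ratio of positives to negatives lies in $[\beta^i,\beta^{i+1})$. This is an interval. Let it contain $P_i$ positives and $M_i$ negatives, and set $u_i=\beta^{i/2}M_i$. By the Cauchy–Schwarz inequality,

$$Q_p\le\sum_{i\le l}P_iM_l\le\beta\sum_{d\ge0}\beta^{-d/2}\sum_iu_iu_{i+d}\le\frac{\beta}{1-\beta^{-1/2}}\sum_iu_i^2\le\frac9\gamma\sum_iu_i^2.\tag{3.1}$$

On a nonempty $W_i$, take $e_k=1$ for positives, $e_k=-\beta^i$ for negatives, and $w_k=|e_k|$. The hypotheses of Lemma 2 hold with $\kappa=1/(2\beta^i)$.

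Suppose that a fraction $v_i$ of the $P_iM_i$ pairs with different answers in $W_i$ is counted in $Z$. Then the mean of $H$ over the positives of $W_i$ exceeds its mean over the negatives by at least $\gamma-2v_i$. Also, $P_i\ge\beta^iM_i$ and $e(W_i)\le(\gamma/2)\beta^iM_i$. For the random function (2.2), this gives

$$\mathbb E\Delta\ge\beta^iM_i(\gamma/2-2v_i).$$

By Lemma 2 and Jensen's inequality, the expected gain in $W_i$ is at least

$$\tfrac12u_i^2(\gamma/2-2v_i)_+^2\ge\tfrac18\gamma^2u_i^2-\gamma v_iu_i^2.$$

Gains in disjoint intervals add, and $\sum_i v_iu_i^2\le\sum_i v_iP_iM_i\le Z$. By (3.1), some realization of $h$ has total gain at least $\gamma^3Q_p/72-\gamma Z$. Now apply (2.1). The last assertions follow from $Z=0$, $Q_1\le q^2/4$, and the integrality of $Q_p$. ∎

**Theorem 2.** *For $0<\gamma\le1$ and $0<\varepsilon\le1/2$, we have $N_3(\gamma,\varepsilon)\le C\gamma^{-3}\varepsilon^{-1}\ln(1/\varepsilon)$.*

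**Proof.** Encode the answers as $0,\frac12,1$, and give them the weights $w=1,2,1$, respectively. Then

$$\operatorname{sign}(y_j-y_k)=w_jw_k(y_j-y_k).\tag{3.2}$$

Let $\xi=Q_p/q^2>\varepsilon$, and let $d(\lambda)$ be the distance from $\lambda$ to $\{0,\frac12,1\}$. Define

$$\lambda_0=0,\qquad\lambda_{i+1}=\lambda_i+\frac\gamma{24}\max(\xi,d(\lambda_i)).$$

The function $\max(\xi,d(\lambda))$ changes by a bounded factor within each step. The integral of its reciprocal over $[0,1]$ is $O(\ln(1/\varepsilon))$. Hence the number $J$ of points $\lambda_i$ in $[0,1]$ is $O(\gamma^{-1}\ln(1/\varepsilon))$.

Let $W_i$ be the union of the blocks with weighted mean in $[\lambda_i,\lambda_{i+1})$. On $W_i$, put $e_k=w_k(y_k-\lambda_i)$. By (3.2), Lemma 2 applies with $\kappa=1$. Write $A_i=\sum_{k\in W_i}|e_k|$ and $A=\sum_iA_i$.

Every inversion $(j,k)$ satisfies $|e_j|+|e_k|\ge1/2$, so $A\ge\xi q/2$. Since $A_i\ge d(\lambda_i)w(W_i)$, we also have

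$$\sum_ie(W_i)\le\sum_i(\lambda_{i+1}-\lambda_i)w(W_i)\le\frac\gamma{24}(2\xi q+A)\le\frac{5\gamma A}{24}.$$

The negative numbers $e_k$ in $W_i$ have total absolute value $(A_i-e(W_i))/2$, and the positive ones have at least this total. Every value of $H$ where $e_k>0$ exceeds every value where $e_k<0$ by at least $\gamma$. Since $H\ge0$,

$$\mathbb E\Delta_i\ge\frac\gamma2\bigl(A_i-e(W_i)\bigr)-e(W_i)\ge\frac\gamma2A_i-\frac32e(W_i).$$

Summing gives $\sum_i\mathbb E\Delta_i\ge3\gamma A/16\ge3\gamma\xi q/32$. By the Jensen and Cauchy–Schwarz inequalities, the expected total gain is at least $(3\gamma\xi q/32)^2/J$.

Thus $\xi$ decreases by at least $c\gamma^3\xi^2/\ln(1/\varepsilon)$. Its reciprocal therefore increases by at least $c\gamma^3/\ln(1/\varepsilon)$ at every step with $\xi>\varepsilon$. ∎

Both proofs allow an arbitrary initial operator. They also apply to the simpler process that corrects only two arguments, the previous composition and the new operator.

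## 4. LOWER BOUNDS FOR TWO AND THREE CLASSES

We construct problems in which the operators providing the edge have small gain. We then add operators that the process may choose instead, and that leave the difficulty in place.

Suppose an operator $f$ takes distinct values on the precedents. For a subset $X$ of precedents ordered by $f$, let $I(X)$ be its number of inversions. Let $\Gamma(X,h)$ be the largest gain of an admissible set on $X$.

Let $E_1,\dots,E_s$ be disjoint sets of precedents from the lowest and highest classes. Define an operator $D_i$ to be $0$ on the members of $E_i$ in the lowest class, $1$ on its members in the highest class, and $1/2$ elsewhere. Let $X_p$ be the complement of $E_1\cup\dots\cup E_{p-1}$.

**Lemma 3.** *Let the model consist of $f$, the operators $D_i$, and a family $\mathcal H$ of binary operators. Suppose that $f$ minimizes $Q$ over the model and that, for $1\le p\le i\le s$ and $h\in\mathcal H$,*

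$$I(X_{p+1})\le I(X_p\setminus E_i),\qquad I(X_p)-I(X_{p+1})\ge\Gamma(X_p,h).\tag{4.1}$$

*Then some run has $Q_p=I(X_p)$ for all $p\le s+1$.*

**Proof.** Suppose $f$ and some of the $D_i$ have been chosen, and let $X$ be the complement of the corresponding sets $E_i$. The composition $f+4\sum D_i$ has defect $I(X)$. No monotone correction does better, because the chosen $D_i$ are constant on $X$.

Now add $h\in\mathcal H$. On $X$, any monotone correction is a monotone function of $(f,h)$. Order $X$ by its values and break ties by $f$. The number of inversions in this order is at most the defect, and the pairs reversed relative to $f$ form an admissible set. Hence the defect is at least $I(X)-\Gamma(X,h)$.

By (4.1), the sequence $f,D_1,\dots,D_s$ is therefore the beginning of a run. ∎

In all three constructions below, a later set $E_i$ is, up to interchangeable precedents, a subset of an earlier one. The first inequality in (4.1) then holds automatically.

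**Theorem 3.** *For $\gamma\le\gamma_0$ and $0<\varepsilon\le1/32$, we have $N_2(\gamma,\varepsilon)\ge c\gamma^{-3}\ln(1/\varepsilon)$. Moreover, for arbitrarily large $q$, some two-class problem and model with edge $\gamma$ have a run with $Q_p>0$ for all $p\le c\gamma^{-3}\ln q$.*

**Proof.** Let $m$ be the largest integer with $2m+1\le1/\gamma$. Put $n=m(m-1)/2$ and $L=\lfloor m^3/24\rfloor$.

The ordered sample $X(\nu)$ consists of cells $t=1,\dots,n-1$. Cell $t$ contains $\nu t$ positives followed by $\nu(n-t)$ negatives. Then

$$I(X(\nu))=\nu^2\sum_{t\le t'}t(n-t')=\nu^2\binom{n+2}4\ge\frac{\nu^2n^4}{24}.$$

For each residue $\theta$ modulo $2m+1$, define $h^\theta$ on cell $t$ by

$$h^\theta=\begin{cases}y,&t-\theta\equiv0,\\1,&t-\theta\equiv1,\dots,m,\\0,&t-\theta\equiv m+1,\dots,2m.\end{cases}$$

Call the cells of the first kind *special*. The average of these operators is $(m+y)/(2m+1)$, so they provide edge $\gamma$.

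Fix $\theta$. The set $\{h^\theta=1\}$ splits into groups $S$, each consisting of the positives of a special cell and the next $m$ cells. The set $\{h^\theta=0\}$ splits into groups $T$, each consisting of $m$ cells and the negatives of the next special cell. Groups at the ends of the sample may be truncated. A pair in an admissible set $R$ either lies within one special cell or belongs to $S\times T$ with $T$ entirely after $S$.

Consider such $S$ and $T$. Let $t_1$ be the last cell of $S$, and put $\lambda=t_1/n$. The sum of $y-\lambda$ over any final segment of $S$ is nonpositive. If the segment avoids the special cell, this holds because every final segment of cell $t$ has mean at most $t/n$. Otherwise, its $m$ full cells contribute $-\nu m(m-1)/2=-\nu n$, and the special cell contributes at most $\nu n$.

Similarly, the sum of $y-\lambda$ over any initial segment of $T$ is nonnegative. Every initial segment of cell $t$ has mean at least $t/n$. If the special cell is reached, the $m$ full cells have contributed at least $\nu n$, and its negatives contribute at least $-\nu n$.

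The sections of $R\cap(S\times T)$ are final segments of $S$ and initial segments of $T$. Writing $y_j-y_k=(y_j-\lambda)-(y_k-\lambda)$, we see that this part of $R$ has nonpositive gain. There are at most $m/2$ special cells, each contributing at most $\nu^2n^2/4$. Therefore

$$\Gamma(X(\nu),h^\theta)\le\nu^2mn^2/8\le I(X(\nu))/L.\tag{4.2}$$

Take $\nu_1\ge L$ and $\nu_{p+1}=\nu_p-\lceil\nu_p/L\rceil$. Choose the sets $E_p$ so that $X_p=X(\nu_p)$. Since $\nu_p^2-\nu_{p+1}^2\ge\nu_p^2/L$, condition (4.1) follows from (4.2).

As $m\to\infty$, the defective fraction of the pairs with different answers tends to $1/6$ for $f$ and to $1$ for each $D_i$. It tends to $3/4$ for each $h^\theta$, since the period $2m+1$ is $o(n)$. Thus $f$ is the best single operator for small $\gamma$, and Lemma 3 applies.

While $\nu_p\ge L$, we have $\nu_{p+1}\ge(1-2/L)\nu_p\ge e^{-4/L}\nu_p$. Since $q=\nu_1n(n-1)$,

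$$Q_p\ge\frac{q^2}{24}e^{-8(p-1)/L}\qquad\text{for }p-1\le\frac L4\ln\frac{\nu_1}L.$$

Both assertions follow by taking $\nu_1$ large. ∎

**Theorem 4.** *For every $s\ge1$, some three-class problem and model with edge $1/4$ have a run with $Q_p>q^2/(32p)$ for all $p\le s+1$.*

**Proof.** Let $M=(s+1)!$. The sample consists of six consecutive groups, so that $q=8M$:

| Group | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Size | $2M$ | $M$ | $M$ | $M$ | $M$ | $2M$ |
| Answer | 0 | 1 | 2 | 0 | 1 | 2 |
| $h^1$ | 0 | 0 | 1 | 0 | 1 | 1 |
| $h^2$ | 0 | 1 | 0 | 0 | 0 | 1 |
| $h^3$ | 0 | 1 | 1 | 1 | 0 | 1 |

The combination $(2h^1+h^2+h^3)/4$ takes the values $0,\frac12,\frac34,\frac14,\frac12,1$, so it provides edge $1/4$.

Let $E_p$ contain $M/(p(p+1))$ precedents from each of groups 3 and 4. In $X_p$, both groups have size $M/p$. Hence

$$I(X_p)=2M^2/p+M^2/p^2,\qquad I(X_p)-I(X_{p+1})\ge M^2/p^2.$$

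The operator $h^1$ can reverse only pairs between groups 3 and 4, so its gain is at most $M^2/p^2$. Under $h^2$, a member of group 2 must pass all of group 3 before passing any of group 4. Under $h^3$, a member of group 5 must pass all of group 4 before passing any of group 3. Groups 3 and 4 have equal size, so neither $h^2$ nor $h^3$ has positive gain. This proves (4.1).

Finally, $Q(f)=3M^2$. Every other operator ties each precedent of the middle class with all of group 1 or all of group 6, so its defect is at least $4M^2$. Lemma 3 gives $Q_p>2M^2/p=q^2/(32p)$. ∎

Theorems 1–4, together with $N_3\ge N_2$, prove (1.2) and (1.3).

## 5. EXPONENTIAL SLOWDOWN FOR FOUR CLASSES

For $\mu,\mu'\in\mathbb R^4$, put

$$\omega(\mu,\mu')=\sum_{i,l=1}^4\mu_i\mu'_l\operatorname{sign}(l-i).$$

For probability distributions, this is the advantage of $\mu'$ over $\mu$. With four classes, positive advantage can form cycles, as in the paradox of nontransitive dice [10]. We superpose such cycles on many scales.

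Call a measurable set $\Omega\subseteq\{(t,t'):0\le t<t'\le1\}$ *hereditary* if, together with $(t,t')$, it contains every $(u,u')$ with $t\le u<u'\le t'$. Its area is denoted by $|\Omega|$.

**Lemma 4.** *Let $r\ge1$ be an integer, $b=(320(r+1))^{-2}$, and $\sigma=10^{-r}$. There is a continuous family of distributions $\mu(t)$, $t\in[0,1]$, with all four probabilities at least $1/8$, such that every hereditary $\Omega$ satisfies*

$$\iint_\Omega\omega(\mu(t),\mu(t'))\,dt\,dt'\ge b(|\Omega|-2\sigma^2).\tag{5.1}$$

**Proof.** For $\zeta\in\mathbb C$ and $z\in\mathbb R$, write

$$\mu=\tfrac14(1,1,1,1)+\operatorname{Re}\zeta\,(1,-1,-1,1)+\tfrac14\operatorname{Im}\zeta\,(-1,3,-3,1)+z\,(-1,1,-1,1).$$

Direct calculation gives $\omega(\mu,\mu')=z'-z+\operatorname{Im}(\bar\zeta\zeta')$. Put $a=1/(16(r+1))$ and $\lambda_j=100^j$ for $0\le j\le r$, and take

$$\zeta(t)=a\sum_je^{\mathrm i\lambda_jt},\qquad z(t)=-a^2\sum_{j<k}\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\sin((\lambda_k-\lambda_j)t).$$

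Then $|\zeta|\le1/16$ and $|z|\le1/512$, so all probabilities are at least $1/8$.

At the points $m-u$ and $m+u$, the value of $\omega/a^2$ is

$$\sum_j\sin(2\lambda_ju)+2\sum_{j<k}\cos((\lambda_k-\lambda_j)m)\Bigl[\sin((\lambda_k+\lambda_j)u)-\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\sin((\lambda_k-\lambda_j)u)\Bigr].$$

Integration yields

$$\Psi(m,v):=\int_0^v\omega(\mu(m-u),\mu(m+u))\,du=2a^2\sum_{j,k}\frac{\cos((\lambda_k-\lambda_j)m)\sin(\lambda_jv)\sin(\lambda_kv)}{\lambda_j+\lambda_k}.$$

Regard this as $a^2$ times a quadratic form in the variables $\sin(\lambda_jv)/\sqrt{\lambda_j}$. Its diagonal entries equal $1$. Its other entries have absolute value at most $2\cdot10^{-|j-k|}$, and these bounds sum to less than $1/2$ in each row. Therefore

$$\Psi(m,v)\ge\frac{a^2}2\sum_j\frac{\sin^2(\lambda_jv)}{\lambda_j}\ge0.$$

If $\sigma^2\le v\le1/2$, some $j$ satisfies $1/100<\lambda_jv\le1$. The corresponding term of the sum is at least $\lambda_jv^2/2\ge v/200$. Since $b=a^2/400$, we obtain $\Psi(m,v)\ge b(v-\sigma^2)$ for all $0\le v\le1/2$.

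In the coordinates $(t,t')=(m-u,m+u)$, each section of $\Omega$ with fixed $m$ is an interval from $0$ to some $v(m)$. The integral in (5.1) equals $2\int_0^1\Psi(m,v(m))\,dm$, and $|\Omega|=2\int_0^1v(m)\,dm$. This gives (5.1). ∎

**Theorem 5.** *For $\gamma\le\gamma_0$, we have $N_4(\gamma,1/32)\ge\exp(c/\sqrt\gamma)$.*

**Proof.** In Lemma 4, take the largest $r$ for which the even integer $T=16/b$ is at most $1/\gamma$. Then $r\ge c/\sqrt\gamma$.

Take $n$ *main* precedents, with $n$ large. Independently for each $k$, draw $y_k\in\{1,2,3,4\}$ from $\mu(k/n)$ and an independent uniform number $\iota_k\in\{0,\dots,T-1\}$. For $\theta=0,\dots,T-1$, define

$$h^\theta_k=\mathbf 1\bigl[((\iota_k+\theta)\bmod T)<T/2+y_k\bigr].$$

Before the main precedents, place $\sigma n$ *extra* precedents of class 4, on which all $h^\theta$ equal $1$. The average of the $h^\theta$ on a main precedent is $1/2+y_k/T$, so these operators provide edge $\gamma$.

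For fixed $\theta$ and main indices $j<k$,

$$\mathbb E\bigl[h^\theta_j(1-h^\theta_k)\operatorname{sign}(y_j-y_k)\bigr]\le-\tfrac14\omega(\mu(j/n),\mu(k/n))+2/T.\tag{5.2}$$

Sum the expression in brackets over $(j/n,k/n)\in\Omega$ and divide by $n^2$. As $n\to\infty$, the result converges in probability to the integral of its expectation, uniformly over hereditary $\Omega$. Indeed, convergence on each off-diagonal square of a fixed $J\times J$ grid follows from the law of large numbers. The boundary of $\Omega$ lies on a monotone curve and the diagonal, so it meets only $O(J)$ squares. Their contribution is $O(1/J)$, and $J$ is arbitrary.

Since $2/T=b/8$, inequalities (5.1) and (5.2) show that, with probability tending to one, all these normalized sums are at most

$$-b|\Omega|/8+\sigma^2.\tag{5.3}$$

Now delete any number of extra precedents, and let $R$ be admissible for $h^\theta$ on the remaining sample. Let $\tau n$ be the largest main index paired in $R$ with an extra precedent, with $\tau=0$ if there is none. Pairs involving extra precedents contribute at most $\sigma\tau n^2$.

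By admissibility, $R$ contains all main pairs $j<k\le\tau n$ with $h^\theta_j=1$ and $h^\theta_k=0$. Thus the main part of $R$ is represented by a hereditary region containing the triangle over $[0,\tau]$. Its area is at least $\tau^2/2$. By (5.3),

$$\Gamma(R)/n^2\le\sigma\tau-b\tau^2/16+\sigma^2\le5\sigma^2/b.\tag{5.4}$$

With probability tending to one, the main sample also has the following properties.

- At least $n/4$ precedents belong to classes 1–3.
- There are at least $n^2/25$ inversions, since each pair is inverted with probability at least $6/64$.
- At most a fraction $1/2+o(1)$ of the pairs with different answers is inverted, by (5.1) for the whole triangle.
- For each $h^\theta$, a fraction $3/4+O(1/T)+o(1)$ of these pairs is defective.

Fix a realization with all these properties, choosing $n$ so that the extra precedents split into $s=\lfloor b/(20\sigma)\rfloor$ equal sets $E_i$. Removing one set removes at least $\sigma n^2/(4s)\ge5\sigma^2n^2/b$ inversions. Hence (5.4) implies (4.1).

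Each $D_i$ ties all main precedents, and the extra precedents take part in only an $O(\sigma)$ fraction of the pairs with different answers. So $f$ is the best single operator for small $\gamma$.

Since $q\le1.1n$, Lemma 3 gives a run with $Q_p\ge n^2/25>q^2/32$ for all $p\le s+1$. Finally, $s\ge c\,10^r/r^2$, which proves the bound. ∎

This establishes (1.4). We do not obtain a matching upper bound for four or more classes.

## 6. COUNTING TIES WITH WEIGHT ONE HALF

Return to two classes. Let $\bar Q(f)$ count a pair with $y_j<y_k$ with weight $1$ if $f_j>f_k$, and with weight $1/2$ if $f_j=f_k$. Minimizing $\bar Q$ is equivalent to maximizing the area under the ROC curve, and $\bar Q\le Q\le2\bar Q$.

**Theorem 6.** *Suppose there are two classes and the model has edge $\gamma$. If $Q$ is replaced by $\bar Q$ in (1.1), then every run satisfies*

$$\bar Q_{p+1}\le\sqrt{1-\gamma^2}\;\bar Q_p.$$

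*Thus a correct algorithm is reached in $O(\gamma^{-2}\ln q)$ steps.*

**Proof.** For finite families $\mathbf u,\mathbf w$ of pairs of nonnegative numbers, put

$$\langle\mathbf u,\mathbf w\rangle=\frac12\sum_{(P,M)\in\mathbf u}\ \sum_{(P',M')\in\mathbf w}\min(PM',P'M).$$

This equals $\frac12\int_0^\infty\varphi_{\mathbf u}\varphi_{\mathbf w}\,d\rho$, where $\varphi_{\mathbf u}(\rho)=\sum_{(P,M)\in\mathbf u}M\,\mathbf 1[P>\rho M]$. It therefore satisfies the Cauchy–Schwarz inequality.

We use standard properties of the least-squares isotonic regression of $y$ on a finite preordered set [9]. On each level set, the fit equals the mean of $y$. For every $t$, the set where the fit exceeds $t$ maximizes $\sum_{k\in S}(y_k-t)$ over all upper sets $S$. Let $\mathbf u$ list the numbers $(P,M)$ of positives and negatives in the level sets. It follows that, for $\alpha,\beta\ge0$,

$$\min_{S\ \mathrm{upper}}\bigl(\alpha\,\#\{\text{positives outside }S\}+\beta\,\#\{\text{negatives in }S\}\bigr)=\sum_{(P,M)\in\mathbf u}\min(\alpha P,\beta M).\tag{6.1}$$

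The ratios $P/M$ increase with the fit, so the value of $\bar Q$ on the fit is $\langle\mathbf u,\mathbf u\rangle$.

Let $\mathbf u$ correspond to the preorder given by the current composition $f$. Then

$$\langle\mathbf u,\mathbf u\rangle\le\bar Q(f).$$

Indeed, pairs from different level sets make the same contribution to both sides. Within a level set, plot the cumulative number of positives against that of negatives as $f$ increases. This polygonal line lies above its chord, so the area under it, which is the contribution to $\bar Q(f)$, is at least $PM/2$. This is the relation between isotonic regression and the ROC convex hull described in [11].

Take the random $h$ from (2.2), and let $\mathbf v$ correspond to the coordinatewise preorder given by $(f,h)$. Its fit is a candidate at the next step. Every upper set for $f$ is an upper set for $(f,h)$, so (6.1) gives $\langle\mathbf v,\mathbf w\rangle\le\langle\mathbf u,\mathbf w\rangle$ for every $\mathbf w$. In particular,

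$$\bar Q_{p+1}\le\langle\mathbf v,\mathbf v\rangle\le\langle\mathbf v,\mathbf u\rangle.\tag{6.2}$$

Let $a$ be the minimum of $H$ over the positives and $b$ its maximum over the negatives, so $a-b\ge\gamma$. Given $\alpha,\beta$, form a set $S$ as follows. From each level set of the first fit, include the part with $h=1$ if $\alpha aP>\beta bM$. Include the part with $h=0$ if $\alpha(1-a)P>\beta(1-b)M$.

The second condition implies the first, and both are preserved as $P/M$ increases. Hence $S$ is an upper set for $(f,h)$. Whether neither part, the first part alone, or both parts are included, the expected cost of the level set is at most

$$\min(\alpha aP,\beta bM)+\min(\alpha(1-a)P,\beta(1-b)M).$$

Let $\mathbf u'$ and $\mathbf u''$ consist of the pairs $(aP,bM)$ and $((1-a)P,(1-b)M)$, respectively. Apply (6.1) to $\mathbf v$ with $(\alpha,\beta)=(M',P')$, and sum over $(P',M')\in\mathbf u$. By the Cauchy–Schwarz inequality,

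$$\mathbb E\langle\mathbf v,\mathbf u\rangle\le\langle\mathbf u',\mathbf u\rangle+\langle\mathbf u'',\mathbf u\rangle\le\Bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Bigr)\langle\mathbf u,\mathbf u\rangle.$$

The factor in parentheses is at most $\sqrt{(a+1-b)(b+1-a)}\le\sqrt{1-\gamma^2}$. Together with (6.2), this completes the proof. ∎

The factor $\sqrt{1-\gamma^2}$ is the one by which AdaBoost reduces its exponential loss when the weak classifier has error $(1-\gamma)/2$ [2]. With monotone correction, it applies to the pair loss $\bar Q$ itself.
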